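# REAL SPECTRA THAT FORCE NEARLY MAXIMAL NONNORMALITY, AND A BARRIER FOR THE SCHUR PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi's algorithm for the nonnegative inverse eigenvalue problem uses a Schur decomposition in place of a projection onto the matrices with the desired spectrum. We show that, for real spectra, the algorithm never increases the departure from normality. For every large $n$ we then construct a positive stochastic $n\times n$ matrix with real spectrum and five nonzero eigenvalues, such that every nonnegative matrix with this spectrum has departure from normality at least $(1-o(1))\sqrt n$. The leading constant and the number five are both optimal. For this spectrum and any fixed $\eta>0$, once $n$ is large the algorithm fails from every starting point of Frobenius norm at most $(1-\eta)\sqrt n$. With high probability it also fails from a random perturbation, of entrywise size about $\exp(-n^{1/8})$, of any given stochastic solution.

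**Key words.** inverse eigenvalue problem, nonnegative matrices, alternating projections, Schur decomposition, departure from normality

**AMS subject classifications.** 15A29, 15B48, 65F18

## 1. Introduction.

A list $\lambda$ of $n$ complex numbers is *realizable* if it is the spectrum of an entrywise nonnegative $n\times n$ matrix. The *nonnegative inverse eigenvalue problem* (NIEP) asks for such a matrix, which we call a *solution*. See [4] and [8] for surveys.

Orsi [15] proposed alternating between the nonnegative matrices and the matrices with spectrum $\lambda$. Since no way of projecting onto the second set was known, his algorithm overwrites the diagonal of a Schur form. It solved almost all of his random test problems. Its one convergence result, [15, Theorem 5.7], concerns an unspecified neighborhood of the positive solutions. There is by now a local theory of nonconvex alternating projections [12], but it concerns nearest points or close approximations to them. Other later work uses different iterations, such as Newton's method [18] or optimization over the unitary Schur factor [14]. In this paper we ask how far the convergence result for the Schur substitute can be extended.

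We first show that, for real $\lambda$, Henrici's departure from normality [5] cannot increase during the iteration. This raises a question about the NIEP itself: *how nonnormal can a real spectrum force its solutions to be?* If the spectral radius is $1$, there is a stochastic solution, so the answer is at most $\sqrt n$.

Johnson, Laffey, and Loewy [7] proved that the answer is not zero, by finding real realizable lists with no symmetric solution. Such lists exist in every order $n\ge5$; see [4] and [8]. Cronin and Laffey [2] showed that some have no diagonalizable solution either. These results are qualitative. We know of no earlier real lists for which the forced departure from normality is arbitrarily large compared with the Euclidean norm of the list.

Our main results hold for all sufficiently large $n$.

* There is a real list with spectral radius $1$ and five nonzero members, realized by a positive stochastic matrix, all of whose solutions have squared departure from normality at least $n-O(n^{6/7}\log n)$ (Theorem 4.6). A symmetric matrix with the same spectrum has squared Frobenius norm below $5$.
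* On this list and all real lists close enough to it, the algorithm stays far from every solution if its starting point has squared departure from normality at most $(1-\eta)n$, with $\eta>0$ fixed (Theorem 5.1). If the list is multiplied by $\sqrt n$ or more, the algorithm fails from every point of $[0,1]^{n\times n}$, the cube from which [15] draws its starting points.
* For these lists, the neighborhood of convergence around any stochastic solution has radius at most $2n\exp(-n^{1/8})$ (Theorem 5.6). This includes solutions whose entries are all at least $n^{-5}/2$, around which true projections succeed within a radius of order $n^{-5}$.

As in [7], we make one odd power sum very small and use the Johnson–Loewy–London inequality [6], [13]
$$n^2\operatorname{tr}(A^{3L})\ \ge\ \big(\operatorname{tr}A^L\big)^3,\qquad A\ge0. \tag{1.1}$$
We need two further ingredients. The first is a structure theorem for near equality in (1.1). The second is a realization of a real list in an order asymptotically equal to the least that (1.1) allows. The Boyle–Handelman theorem [1] and Laffey's constructive version of it [10] do not control the order this accurately. Our construction adapts the power series factorizations of Kim, Ormes, and Roush [9] and the block companion matrices of Laffey and Šmigoc [11].

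Section 2 describes the algorithm and proves the monotonicity property. Section 3 treats near equality in (1.1), and section 4 constructs the lists. Section 5 draws the consequences for convergence.

**Notation.** $\|\cdot\|$ is the Frobenius norm, and matrix inequalities are entrywise. $J$ and $\mathbf 1$ are the matrix and the vector of all ones. $A[P,P']$ is the submatrix with rows $P$ and columns $P'$. $[z^m]F$ is the coefficient of $z^m$ in $F$. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

## 2. Projections and departure from normality.

Let $A\in\mathbb C^{n\times n}$ have eigenvalues $\mu_1,\dots,\mu_n$. Its *departure from normality* and its *spectral error* relative to the target list $\lambda$ are defined by
$$\operatorname{dep}(A)^2=\|A\|^2-\sum_i|\mu_i|^2,\qquad \operatorname{err}(A)^2=\min_\tau\sum_i|\mu_i-\lambda_{\tau(i)}|^2,$$
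where $\tau$ ranges over permutations. Thus $\operatorname{dep}(A)$ is the norm of the strictly upper triangular part of any Schur form of $A$.

The NIEP algorithm of [15] starts from a nonnegative $Y_0$ and repeats the following steps.

1. Write $Y_k=UTU^*$ with $U$ unitary and $T$ upper triangular.
2. Replace the diagonal of $T$ by a nearest rearrangement of $\lambda$, giving $\hat T$. Put $X_{k+1}=U\hat TU^*$.
3. Put $(Y_{k+1})_{ij}=\max\{\operatorname{Re}(X_{k+1})_{ij},0\}$.

Note that $\|X_{k+1}-Y_k\|=\operatorname{err}(Y_k)$. A *run* is any infinite sequence produced in this way. Statements about all runs therefore cover every rule for choosing Schur forms and breaking ties.

THEOREM 2.1. *If $\lambda$ is real, every run satisfies*
$$\operatorname{dep}(Y_{k+1})\le\operatorname{dep}(X_{k+1})=\operatorname{dep}(Y_k),\qquad k\ge0.$$

*Proof.* The equality holds because step 2 changes only the diagonal of $T$. For any $A$,
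$$\tfrac12\|A-A^*\|^2=\|A\|^2-\operatorname{Re}\operatorname{tr}(A^2)=\operatorname{dep}(A)^2+2\sum_i(\operatorname{Im}\mu_i)^2. \tag{2.1}$$
Write $X=X_{k+1}$ and $Y=Y_{k+1}$. Then
$$|Y_{ij}-Y_{ji}|\le|\operatorname{Re}X_{ij}-\operatorname{Re}X_{ji}|\le|X_{ij}-\overline{X_{ji}}|.$$
Since $X$ has real spectrum, (2.1) gives
$$\operatorname{dep}(Y)^2\le\tfrac12\|Y-Y^*\|^2\le\tfrac12\|X-X^*\|^2=\operatorname{dep}(X)^2.\qquad\square$$

For realizable $\lambda$, let $\Delta(\lambda)$ be the least departure from normality of a solution. The minimum is attained, because it amounts to minimizing the norm over a nonempty closed set.

COROLLARY 2.2. *If $\lambda$ is real and realizable and $\operatorname{dep}(Y_0)<\Delta(\lambda)$, every run satisfies $\inf_{k\ge1}\|X_k-Y_k\|>0$.*

*Proof.* The matrices with spectrum $\lambda$ and departure from normality at most $\operatorname{dep}(Y_0)$ form a compact set. It contains every $X_k$ and is disjoint from the closed set of nonnegative matrices. □

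REMARK 2.3. A real normal matrix with real spectrum is symmetric. Hence $\Delta(\lambda)>0$ for every real realizable list with no symmetric solution. If $A$ attains $\Delta(\lambda)$ for such a list, the algorithm fails from all nonnegative matrices sufficiently near $tA$, for each $0<t<1$. So every such list has a solution with no neighborhood of convergence.

## 3. Near equality in the trace inequality.

The next theorem shows that near equality in (1.1) forces most vertices of the weighted digraph of $A$ to lie on disjoint cycles that are not too light.

THEOREM 3.1. *Let $A\ge0$ be $n\times n$, let $L\ge2$ be an integer, and let $\varepsilon\ge0$. Suppose that*
$$s=\operatorname{tr}A^L>0,\qquad \operatorname{tr}A^{3L}\le(1+\varepsilon)s^3/n^2.$$
*Then there are a set $V\subseteq\{1,\dots,n\}$ and a permutation $\sigma$ of $V$ such that*
$$|V|\ge(1-3\varepsilon L)n-2,\qquad \prod_{v\in V}A_{v\sigma(v)}\ge(s/n^2)^{|V|/L}.$$

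*Proof.* Choose a closed walk $x_0,x_1,\dots,x_L=x_0$ with probability $s^{-1}\prod_{j<L}A_{x_jx_{j+1}}$. This distribution is invariant under cyclic shifts. With $B=A^L$, put
$$\pi_v=\Pr(x_0=v)=\frac{B_{vv}}s,\qquad \nu_{vi}=\Pr(x_0=v,\ x_1=i)=\frac{A_{vi}(A^{L-1})_{iv}}s .$$
Let $\sigma(v)$ be an index $i$ maximizing $\nu_{vi}$. Write $\nu_{v\sigma(v)}=(1-\theta_v)\pi_v$ with $0\le\theta_v\le1$. Since $\sum_i\nu_{vi}=\pi_v$, we have $\sum_i\nu_{vi}^3\le(1-\theta_v)\pi_v^3$.

Expand each factor of $B_{ij}B_{jk}B_{ki}$ using $B_{ij}=\sum_v(A^{L-1})_{iv}A_{vj}$, and keep only the terms with the same $v$ in all three factors. This gives
$$B_{ij}B_{jk}B_{ki}\ge s^3\sum_v\nu_{vi}\nu_{vj}\nu_{vk}.$$
In $\operatorname{tr}B^3$, apply this bound to the triples $(i,j,k)$ that are not constant, and evaluate the constant triples exactly. We obtain
$$\frac{1+\varepsilon}{n^2}\ \ge\ \sum_v\pi_v^3+\sum_v\Big(\pi_v^3-\sum_i\nu_{vi}^3\Big)\ \ge\ \sum_v(1+\theta_v)\pi_v^3. \tag{3.1}$$
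As $(1+\theta)^{1/3}\ge1+\theta/4$ on $[0,1]$, Hölder's inequality yields
$$1+\tfrac14\sum_v\pi_v\theta_v\le\sum_v\pi_v(1+\theta_v)^{1/3}\le(1+\varepsilon)^{1/3}\le1+\varepsilon/3.$$
Thus $\Pr(x_1\ne\sigma(x_0))\le4\varepsilon/3$. By cyclic invariance, the walk follows $\sigma$ at all $L$ steps with probability at least $1-4\varepsilon L/3$.

A closed walk that follows $\sigma$ is determined by its initial vertex $v$, which satisfies $\sigma^L(v)=v$. Let $\omega_v$ be the product of the entries of $A$ along it. Then $\omega_v\le s\pi_v$ and $\omega_{\sigma(v)}=\omega_v$. Consequently $\sigma$ permutes
$$V=\{v:\ \sigma^L(v)=v,\ \omega_v\ge s/n^2\}.$$
The walks with $\omega_v<s/n^2$ have total probability at most $1/n$. Hence $\sum_{v\in V}\pi_v\ge1-4\varepsilon L/3-1/n$. Hölder's inequality and (3.1) now give
$$\frac{|V|}n\ge(1+\varepsilon)^{-1/2}\Big(\sum_{v\in V}\pi_v\Big)^{3/2}\ge1-\frac\varepsilon2-2\varepsilon L-\frac3{2n}.$$
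This proves the first assertion. The second follows from
$$\Big(\prod_{v\in V}A_{v\sigma(v)}\Big)^L=\prod_{v\in V}\omega_v.\qquad\square$$

## 4. The hard spectra.

### 4.1. Two lemmas.

The first lemma realizes a polynomial by a chain of cycles with edges back to the first vertex. It is a variant of the construction in [11].

LEMMA 4.1. *Let $g_j=1-\gamma_jz^{k_j}$ for $1\le j\le\ell$, with $\gamma_j\ge0$ and $k_j\ge1$. Put $D_0=0$, $D_j=k_1+\dots+k_j$, and $n=D_\ell$. Let $p$ be a real polynomial of degree at most $n$ with $p(0)=1$. If*
$$[z^m]\frac{p}{g_j\cdots g_\ell}\le0\quad\text{whenever }D_{j-1}<m\le D_j, \tag{4.1}$$
*then $p(z)=\det(I-zA)$ for some nonnegative $n\times n$ matrix $A$.*

*Proof.* Let $H$ have ones on the superdiagonal, $\gamma_j$ in position $(D_j,D_{j-1}+1)$ for each $j$, and zeros elsewhere. Then $\det(I-zH)=g_1\cdots g_\ell$. Counting walks gives
$$\big((I-zH)^{-1}\big)_{1m}=\frac{z^{m-1}}{g_1\cdots g_j},\qquad D_{j-1}<m\le D_j.$$
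Form $A$ by adding $y\in\mathbb R^n$ to the first column of $H$. By the determinant formula for a rank one update,
$$\det(I-zA)=g_1\cdots g_\ell-\sum_{i=1}^\ell\ \sum_{D_{i-1}<m\le D_i}y_mz^mg_{i+1}\cdots g_\ell. \tag{4.2}$$
The polynomial multiplying $y_m$ has degree at most $n$ and lowest term $z^m$. So a unique $y$ makes (4.2) equal to $p$.

Divide this identity by $g_j\cdots g_\ell$. The first term and the terms with $i<j$ become polynomials of degree at most $D_{j-1}$. The terms with $i>j$ are $O(z^{D_j+1})$. For $i=j$ we have $z^m/g_j=z^m+O(z^{D_j+1})$. Therefore the coefficient in (4.1) equals $-y_m$, and $y\ge0$. □

The second lemma is essentially the monotone case of the unimodality theorem for discrete self-decomposable laws [17]. We include the short proof.

LEMMA 4.2. *If $0\le u_1\le u_2\le\dots\le1$, then all coefficients of $\exp(-\sum_{k\ge1}u_kz^k/k)$ after the constant term are nonpositive.*

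*Proof.* Put $v_0=1$ and $v_k=1-u_k$. The series equals $(1-z)F$, where $F=\exp(\sum_{k\ge1}v_kz^k/k)$ has coefficients $F_m\ge0$. Differentiation gives $mF_m=\sum_{k=1}^mv_kF_{m-k}$. Hence
$$(m+1)F_{m+1}=\sum_{k=0}^mv_{k+1}F_{m-k}\le\sum_{k=0}^mv_kF_{m-k}=(m+1)F_m.\qquad\square$$

### 4.2. The construction.

For the rest of the paper $n$ is sufficiently large. By Bertrand's postulate, choose a prime $L$ with $n^{1/7}/6\le L\le n^{1/7}/3$. Put
$$K=3L,\qquad r=n^{6/7}\log n.$$
Then $K^7\le n\le128K^7$.

For $0<\alpha<1$, let $\beta>1$ solve $\beta e^{-\beta}=\alpha e^{-\alpha}$, and define
$$\varphi(x)=1-2e^{-\alpha x}+2e^{-\beta x},\qquad x\ge0.$$
We have $|\varphi|\le1$ and
$$\varphi'(x)=2\alpha e^{-\alpha x}\big(1-e^{(\beta-\alpha)(1-x)}\big). \tag{4.3}$$
The value $\varphi(1)$ tends to $-1$ as $\alpha\to0$ and to $1$ as $\alpha\to1$. By continuity we may fix $\alpha$ so that
$$\varphi(1)=(1+5K^{-2})\,\varphi(1/3)^3/n^2.$$
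Then $|\varphi(1)|\le2/n^2$, so $\alpha$ lies in a compact subset of $(0,1)$ independent of $n$. In particular, $\alpha$ and $\beta-\alpha$ lie between positive absolute constants. By (4.3), $\varphi(x)-\varphi(1)\ge c(1-x)^2$ on $[0,1]$. It follows that $\varphi(1/3)\ge c$, and hence that $\varphi(1)>0$.

Set
$$a=e^{-\alpha/K},\qquad b=e^{-\beta/K},\qquad t_k=\varphi(k/K)=1-2a^k+2b^k.$$
Then $0<t_k\le1$ for all $k$, and
$$t_L\ge c,\qquad t_K=(1+5K^{-2})\,t_L^3/n^2, \tag{4.4}$$
$$t_k\ge cK^{-2}\quad(k<K),\qquad t_{k+1}-t_k\ge cK^{-2}e^{-k/K}\quad(k\ge K). \tag{4.5}$$
For the last bound, integrate (4.3) over the right half of $[k/K,(k+1)/K]$.

Consider the list of length $n$
$$\lambda^0=\{1,\,b,\,b,\,-a,\,-a,\,0,\dots,0\}.$$
For odd $k$ its $k$th power sum is $t_k$. Since $L$ and $K$ are odd, (4.4) says that it nearly attains equality in (1.1).

THEOREM 4.3. *For all sufficiently large $n$, the list $\lambda^0$ is realizable.*

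*Proof.* Let $p=(1-z)(1+az)^2(1-bz)^2$ and $f=(1-z)(1-bz)^2$. Put
$$R=\frac{p}{(1-a^2z^2)^2}=\frac{f}{(1-az)^2}=\exp\Big(-\sum_{k\ge1}t_k\frac{z^k}k\Big).$$
We choose cycles that account for $t_1,\dots,t_K$ and then apply Lemma 4.1.

*Step 1: the cycles.* For $1\le d\le K$ with $d\ne L$, put $N_d=\lceil K^4/d\rceil$. Choose integers $N_L$ and $k_1\in[K^2,K^2+L)$ such that
$$k_1+\sum_{d\le K}dN_d+4=n.$$
Then $LN_L\ge n-2K^5\ge(1-2K^{-2})n$, and $dN_d\ge K^4$ for all $d\le K$. Define $w_1,\dots,w_K$ recursively by
$$\sum_{d\mid k}dN_dw_d^{k/d}=t_k,\qquad1\le k\le K.$$

We show by induction that $w_k\ge0$. If $w_d\ge0$ for all $d<k$, then for these $d$
$$dN_dw_d\le t_d\le1,\qquad w_d\le K^{-4}. \tag{4.6}$$
For $k<K$, the proper divisors of $k$ therefore contribute at most $K^{-3}$. This is less than $t_k$ by (4.5). The proper divisors of $K$ are $1$, $3$, and $L$. They contribute at most
$$2K^{-4(L-1)}+\frac{t_L^3}{(LN_L)^2}\le2K^{-4(L-1)}+\Big(1+\frac{9}{2K^2}\Big)\frac{t_L^3}{n^2},$$
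which is less than $t_K$ by (4.4). This completes the induction, and (4.6) holds for all $d\le K$.

For the factors $g_1,\dots,g_\ell$ in Lemma 4.1 we take, in order:

* the factor $1$, regarded as $1-0\cdot z^{k_1}$;
* $N_d$ copies of $1-w_dz^d$, for each $d\le K$;
* two copies of $1-a^2z^2$.

It remains to verify (4.1).

*Step 2: the first factor.* Put
$$E=\prod_{d\le K}(1-w_dz^d)^{-N_d}=\exp\Big(\sum_{k\ge1}h_k\frac{z^k}k\Big),\qquad h_k=\sum_{d\mid k,\ d\le K}dN_dw_d^{k/d}.$$
We have $h_k=t_k$ for $k\le K$. For $k>K$, each exponent $k/d$ is at least $\max\{2,k/K\}$, so (4.6) gives
$$0\le h_k\le K^{-3}e^{2-k/K}.$$
The numbers $u_k=t_k-h_k$ vanish for $k\le K$ and never exceed $1$. By (4.5),
$$u_{k+1}-u_k\ge t_{k+1}-t_k-h_{k+1}\ge0,\qquad k\ge K.$$
Since $p/(g_1\cdots g_\ell)=RE=\exp(-\sum u_kz^k/k)$, Lemma 4.2 gives (4.1) for $j=1$.

*Step 3: the factors with $1<j<\ell$.* Here $m>K^2$ and $p/(g_j\cdots g_\ell)=R\tilde E$, where $\tilde E$ is a possibly empty subproduct of $E$. Its coefficients satisfy $\tilde E_0=1$ and $\tilde E_i\ge0$.

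Write $R_i=[z^i]R$. Because $f$ is cubic,
$$a^{-i}R_i=(i+1)f(1/a)-a^{-1}f'(1/a),\qquad i\ge2.$$
Both $1/a-1$ and $1-b/a$ lie between $c/K$ and $C/K$. Hence $f(1/a)\le-cK^{-3}$ and $|f'(1/a)|\le CK^{-2}$. Also $R_0=1$ and $R_1=2a-2b-1<0$. It follows that
$$a^{-i}R_i\le1\quad(i\ge0),\qquad a^{-i}R_i\le-K^{-2}\quad(i\ge K^2/2).$$
In the sum $\sum_i\tilde E_iR_{m-i}$, the terms with $1\le i\le K^2/2$ are nonpositive. Dropping them, we get
$$a^{-m}[z^m](R\tilde E)\le-K^{-2}+\sum_{i>K^2/2}\tilde E_ia^{-i}\le-K^{-2}+a^{K^2/2}E(a^{-2}). \tag{4.7}$$
For $d\le K$ we have $a^{-2d}\le e^2$. So (4.6) gives
$$\log E(a^{-2})\le2e^2\sum_{d\le K}N_dw_d\le2e^2\sum_{d\le K}\frac1d\le C\log K.$$
As $a^{K^2/2}=e^{-\alpha K/2}$, the right side of (4.7) is negative.

*Step 4: the last factor.* We have $p/g_\ell=(1+az)f/(1-az)$. For $m\ge4$, its coefficient of $z^m$ is $2f(1/a)a^m<0$. □

### 4.3. The size of the solutions.

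A realizable list of spectral radius $1$ is the spectrum of a stochastic matrix [6]. Let $S_0$ be such a matrix for $\lambda^0$, and put
$$S=(1-n^{-4})S_0+n^{-5}J.$$
Then $S$ is stochastic and its entries are at least $n^{-5}$. Its spectrum $\lambda^*$ is obtained from $\lambda^0$ by multiplying every member other than $1$ by $1-n^{-4}$. Thus $\lambda^*$ is real and has five nonzero members.

DEFINITION 4.4. *A real list is* hard *if its Euclidean distance from $\lambda^*$ is at most $n^{-5}/2$, both lists being in decreasing order. A nonnegative $n\times n$ matrix $A$ is* tight *if its spectral radius is at most $1+n^{-2}$ and*
$$\operatorname{tr}A^L\ge1/n,\qquad \operatorname{tr}A^{3L}\le(1+6K^{-2})(\operatorname{tr}A^L)^3/n^2.$$

For a tight matrix, Theorem 3.1 provides a set $V$ and a permutation $\sigma$ of $V$ with
$$|V|\ge n-Cr,\qquad\prod_{v\in V}A_{v\sigma(v)}\ge n^{-3n/L}\ge e^{-Cr}. \tag{4.8}$$

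LEMMA 4.5. *Let the target $\lambda$ be hard. A nonnegative matrix $A$ is tight if either*

(i) *$\operatorname{err}(A)\le n^{-4}$, or*

(ii) *$B\le A\le B+2n^{-5}J$ for some stochastic solution $B$.*

*Proof.* Let $k\in\{L,K\}$. In case (i), the eigenvalues of $A$ can be matched with the members of $\lambda^0$ with each difference at most $3n^{-4}$. Hence $|\operatorname{tr}A^k-t_k|\le CKn^{-3}$.

In case (ii), this estimate holds for $B$. The matrix $A^k-B^k$ is nonnegative, and its entries sum to at most $n((1+2n^{-4})^k-1)\le CKn^{-3}$. So the estimate holds for $A$ as well.

By (4.4), these are relative errors of order $K/n\le K^{-6}$, and the trace conditions follow. In both cases the spectral radius is at most $1+3n^{-4}$. □

THEOREM 4.6. *For all sufficiently large $n$, every hard list $\lambda$, and in particular $\lambda^*$, has the following properties.*

(i) *It has a solution whose entries are all at least $n^{-5}/2$. If its largest member is $1$, this solution can be taken stochastic.*

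(ii) *Every nonnegative $A$ with $\operatorname{err}(A)\le n^{-4}$ satisfies*
$$\|A\|^2\ge\operatorname{dep}(A)^2\ge n-Cn^{6/7}\log n.$$

*Proof.* (i) Write $S=UTU^T$ with $T$ real upper triangular, $U$ orthogonal, and the first column of $U$ equal to $\mathbf 1/\sqrt n$. Replace the diagonal of $T$ by the corresponding members of $\lambda$. This moves $S$ by at most $n^{-5}/2$. It preserves the row sums if the first diagonal entry is unchanged.

(ii) By Lemma 4.5, $A$ is tight. Using (4.8) and $x^2\ge1+2\log x$,
$$\|A\|^2\ge\sum_{v\in V}A_{v\sigma(v)}^2\ge|V|+2\log\prod_{v\in V}A_{v\sigma(v)}\ge n-Cr.$$
The squared moduli of the eigenvalues of $A$ sum to at most $6$, and the result follows. □

Every stochastic matrix has $\|A\|^2\le n$, and hence $\operatorname{dep}(A)^2\le n-1$. This gives the answer to the question in the introduction.

COROLLARY 4.7. *The supremum of $\Delta(\lambda)^2$ over real realizable lists of length $n$ and spectral radius $1$ lies between $n-O(n^{6/7}\log n)$ and $n-1$.*

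REMARK 4.8. Five nonzero members are necessary. Suppose a real realizable list of length $n\ge4$ consists of $\lambda_1\ge\dots\ge\lambda_4$ and zeros. Then $\lambda_1\ge|\lambda_4|$ and $\sum\lambda_i\ge0$. For four real numbers, these two conditions imply that there is a symmetric nonnegative realization of order four [8, section 4]. Bordering it with zeros gives $\Delta(\lambda)=0$.

## 5. Convergence.

### 5.1. Global behavior.

THEOREM 5.1. *Fix $0<\eta<1$, let $n$ be sufficiently large in terms of $\eta$, and let $\lambda$ be hard. Consider any run with*
$$\operatorname{dep}(Y_0)^2\le(1-\eta)n.$$
*For all $k\ge1$, both $X_k$ and $Y_k$ are at distance at least $\eta\sqrt n/3$ from every nonnegative matrix with spectral error at most $n^{-4}$. In particular, $\operatorname{err}(Y_k)>n^{-4}$. Moreover, $\inf_{k\ge1}\|X_k-Y_k\|>0$.*

*Proof.* By Theorem 2.1,
$$\|Y_k\|^2\le\|X_k\|^2\le\operatorname{dep}(Y_0)^2+6. \tag{5.1}$$
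By Theorem 4.6, the distance in question is at least
$$\sqrt{n-Cr}-\sqrt{(1-\eta)n+6}\ge\eta\sqrt n/3.$$
The last assertion follows from Corollary 2.2. □

The hypothesis holds whenever $\|Y_0\|^2\le(1-\eta)n$. For example, it holds for every stochastic $Y_0$ with entries at most $1-\eta$. The factor $1-\eta$ cannot be removed, since a stochastic solution is itself a starting point with $\|Y_0\|^2\le n$. An implementation that stops when $\|X_k-Y_k\|$ falls below a fixed tolerance may still terminate, but the nonnegative matrix it returns then has spectral error above $n^{-4}$.

COROLLARY 5.2. *Let $n$ be sufficiently large, let $\lambda$ be hard, and let $\rho\ge\sqrt n$. Then $\rho\lambda$ is the spectrum of a positive matrix. For this target, no run starting in $[0,1]^{n\times n}$ has a solution as a limit point.*

*Proof.* By (2.1), $\operatorname{dep}(Y_0)^2\le\frac12\|Y_0-Y_0^T\|^2\le n^2/2$. Divide the run by $\rho$ and apply Theorem 5.1 with $\eta=1/2$. □

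For comparison, the random test problems of [15] have spectral radius about $n/2$. The hard lists also contain an open set of real lists, so the failure is not caused by repeated eigenvalues.

### 5.2. Further analysis: small perturbations.

For $Y\ge0$, a *$\delta$-perturbation* of $Y$ is the random matrix
$$\tilde Y_{ij}=Y_{ij}+\delta(1+Y_{ij})G_{ij},$$
where the $G_{ij}$ are independent and uniform on $[0,1]$. Small random perturbations are known to move the eigenvalues of nearly nilpotent matrices a long way; see [3] and [16]. We show that this happens at every solution for a hard list. The reason is that every tight matrix has a large minor of nearly full order.

LEMMA 5.3. *If $A$ is tight, there are a set $Q$ with $|Q|\le Cr$ and an injection $\sigma:Q\to\{1,\dots,n\}$ such that*
$$\big|\det A[Q^c,\sigma(Q)^c]\big|\ \prod_{v\in Q}\big(1+A_{v\sigma(v)}\big)\ge e^{-Cr}. \tag{5.2}$$

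*Proof.* Take $V$ and $\sigma$ from (4.8), and extend $\sigma$ by the identity outside $V$. Put $\kappa=1+1/n$ and $x=(\kappa I-A)^{-1}\mathbf 1$. Then $x>0$ and $Ax\le\kappa x$. So the matrix $W_{ij}=A_{ij}x_j/(\kappa x_i)$ has row sums at most $1$.

Write $\xi_v=W_{v\sigma(v)}\le1$. Because $\sigma$ permutes $V$, (4.8) gives $\prod_{v\in V}\xi_v\ge e^{-Cr}$. Hence the complement $Q$ of
$$P=\{v\in V:\xi_v\ge3/4\}$$
has at most $Cr$ elements.

Order the columns of $W[P,\sigma(P)]$ so that the $\xi_v$ lie on the diagonal. If row $v$ is divided by $2\xi_v-1$, Gershgorin's theorem shows that every eigenvalue of the resulting matrix has modulus at least $1$. Since $2\xi-1\ge\xi^3$ on $[3/4,1]$,
$$|\det W[P,\sigma(P)]|\ge\prod_{v\in P}\xi_v^3\ge e^{-Cr}\prod_{v\in P}\xi_v.$$
The ratio of a determinant to the product of its diagonal entries is unchanged by scaling rows and columns. Thus
$$|\det A[P,\sigma(P)]|\ge e^{-Cr}\prod_{v\in P}A_{v\sigma(v)}.$$
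Multiply by $\prod_{v\in Q}(1+A_{v\sigma(v)})\ge\prod_{v\in V\setminus P}A_{v\sigma(v)}$ and use (4.8) once more. □

LEMMA 5.4. *Let $Y\ge0$ be any $n\times n$ matrix, and let $\exp(-n^{1/8})\le\delta\le1$. A $\delta$-perturbation $\tilde Y$ of $Y$ satisfies*
$$\Pr\big(\tilde Y\text{ is tight and }|\det\tilde Y|\le\exp(-n^{0.99})\big)\le\exp(-2n^{0.9}).$$

*Proof.* Let $Z$ be a fixed real $q\times q$ matrix, and let $\Gamma$ be diagonal with independent diagonal entries uniform on $[0,1]$. Then
$$\mathbb E\,|\det(\Gamma+Z)|^{-1/2}\le3^q. \tag{5.3}$$
Indeed, the determinant is affine in $\Gamma_{11}$, and its slope is a determinant of the same form and of order $q-1$. Since $\int_0^1|t-t_0|^{-1/2}dt\le3$ for all real $t_0$, (5.3) follows by induction.

There are at most $n^{Cr}$ pairs $(Q,\sigma)$ of the size allowed in Lemma 5.3. Fix one, and condition on all the $G_{ij}$ except the $G_{v\sigma(v)}$ with $v\in Q$. This determines the minor $M=\det\tilde Y[Q^c,\sigma(Q)^c]$. If $M=0$, then (5.2) fails for $\tilde Y$ and this pair. Otherwise, taking a Schur complement and scaling its rows gives
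$$|\det\tilde Y|=|M|\ \prod_{v\in Q}\delta\big(1+Y_{v\sigma(v)}\big)\ |\det(\Gamma+Z)|.$$
Here $\Gamma=\operatorname{diag}(G_{v\sigma(v)})_{v\in Q}$, and $Z$ is determined by the conditioning.

We have $1+\tilde Y_{ij}\le2(1+Y_{ij})$ and $r\log(2/\delta)=O(n^{55/56}\log n)=o(n^{0.99})$. So whenever $\tilde Y$ satisfies (5.2) for this pair,
$$|\det\tilde Y|\ge e^{-Cr}(\delta/2)^{|Q|}|\det(\Gamma+Z)|\ge\exp(-n^{0.99}/2)\,|\det(\Gamma+Z)|.$$
By (5.3) and Markov's inequality, the probability that (5.2) holds and $|\det\tilde Y|\le\exp(-n^{0.99})$ is at most $3^{Cr}\exp(-n^{0.99}/4)$. Summing over all pairs proves the lemma. □

COROLLARY 5.5. *Let $n$ be sufficiently large, let $\lambda$ be hard, and let $\exp(-n^{1/8})\le\delta\le1$. For every $Y\ge0$, a $\delta$-perturbation satisfies $\operatorname{err}(\tilde Y)>n^{-4}$ with probability at least $1-\exp(-2n^{0.9})$.*

*Proof.* If $\operatorname{err}(\tilde Y)\le n^{-4}$, then $\tilde Y$ is tight by Lemma 4.5, and $|\det\tilde Y|\le2(3n^{-4})^{n-5}$. Apply Lemma 5.4. □

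This corollary places no restriction on the norm of $Y$. Suppose that each $Y_k$ receives a fresh $\delta$-perturbation before step 1. Then, from any starting point, with probability at least $1-\exp(-n^{0.9})$, each of the first $\lfloor\exp(n^{0.9})\rfloor$ applications of step 2 moves its input by more than $n^{-4}$. The perturbed iteration therefore cannot settle during this time, although we do not exclude that an individual $X_k$ is nonnegative.

Near a stochastic solution, one perturbation is enough to cause permanent failure.

THEOREM 5.6. *Let $n$ be sufficiently large, let $\lambda$ be a hard list with largest member $1$, and let $B$ be any stochastic solution. Let $Y_0$ be a $\delta$-perturbation of $B$, where*
$$\exp(-n^{1/8})\le\delta\le n^{-5}.$$
*With probability at least $1-\exp(-2n^{0.9})$, every run from $Y_0$ keeps $X_k$ and $Y_k$ at distance at least $(1-o(1))\sqrt n$ from every solution, for all $k\ge1$.*

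*Proof.* By Lemma 4.5(ii), $Y_0$ is tight. By Lemma 5.4, with the stated probability $|\det Y_0|>\exp(-n^{0.99})$. In that case its eigenvalues satisfy
$$\sum_i|\mu_i|^2\ge n+2\log|\det Y_0|\ge n-2n^{0.99}.$$
The row sums of $Y_0$ are at most $1+2n^{-4}$, so $\|Y_0\|^2\le n+1$. Hence $\operatorname{dep}(Y_0)^2\le2n^{0.99}+1$. By (5.1), all later iterates have norm $o(\sqrt n)$. By Theorem 4.6, all solutions have norm at least $(1-o(1))\sqrt n$. □

REMARK 5.7. Take a hard list with distinct members and largest member $1$, and let $B$ be the stochastic solution of Theorem 4.6(i). Real matrices sufficiently near $B$ have distinct real eigenvalues, so step 2 produces a real matrix. The argument of [15, Theorem 5.7] then gives a neighborhood of $B$ from which one iteration solves the problem. By Theorem 5.6, no ball around $B$ of radius greater than $2n\exp(-n^{1/8})$ is a region of convergence, however many iterations are allowed.

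Suppose instead that step 2 returned a nearest real matrix $X$ with spectrum $\lambda$. If $\|Y_0-B\|<n^{-5}/4$, then
$$\|X-B\|\le2\|Y_0-B\|<n^{-5}/2,$$
so $X$ would be a positive solution. The drop from an inverse polynomial radius to a stretched exponential one is therefore caused by the Schur substitute.

## 6. Conclusion.

For real spectra, the NIEP algorithm of [15] cannot increase the departure from normality. Five nonzero real eigenvalues can require, to leading order, the largest departure that any stochastic matrix has. On such spectra the algorithm fails from every starting point below an asymptotically sharp threshold, and its neighborhoods of convergence around stochastic solutions are smaller than any inverse power of $n$.

We have not determined how the unperturbed algorithm behaves from typical starting points far above the threshold. Nonreal spectra, which Theorem 2.1 does not cover, also remain open.
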